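# Error and Memory Limits for Learning Majority Votes Feature by Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the performance of every learner that, like *Classification by Feature Partitioning* (CFP), summarizes each feature separately. We consider two classes, $n$ features with $k$ values each, and arbitrary distributions on which at least $d$ features always vote correctly, where $n/2<d<n$. For fixed $n$ and $d$ and growing $k$, we find an explicit threshold $R(n,d)$: any expected error above it is attainable with $O(k)$ bits, and any positive error below it requires $\Theta(k\log k)$ bits. For example, $R(3,2)=2/7$. For simple majority, large $n$ and any $k\ge2$, the memory needed for an expected error $\gamma$ bounded away from $1/2$ is $\Theta(n^2k\log k/\gamma)$. Storing raw examples is therefore optimal up to a constant factor in this case, although the concept occupies only $nk$ bits.

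## 1 Introduction

A learner can keep its training examples, or it can keep a summary of them. The CFP algorithm of Şirin and Güvenir [12] keeps one summary for each feature. The partitioning and the weight of a feature are updated from that feature's value and the class label alone. The features meet only at prediction time, when they vote.

The analysis in [12] cuts each of the $n$ feature dimensions into $k=\lceil1/\varepsilon\rceil$ sub-intervals. It argues that $d=\lceil(n+1)/2\rceil$ agreeing features are enough for learning, and that $nk$ partitions are enough for storage. Its authors note that overlapping class projections can defeat the algorithm. Such overlaps occur even when a majority vote of the features is always correct. One may hope to handle them with better generalization rules, better weights or a better way of combining the features.

This paper determines how much such changes can achieve. The learner may compute any summary of each labeled column, use any number of examples, and combine the summaries in any way. The target is a noise-free two-class concept on which at least $d$ features always vote correctly, and the distribution is unknown. Error means expected error.

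The first result is an exact threshold. For $n/2<d<n$ and $r=n-d$, let

$$
R(n,d)=\begin{cases}\dfrac{2r}{4n-5r}&\text{if } d\ge 2n/3,\\[3mm]\dfrac{2r^2}{n^2-2rn+4r^2}&\text{if } d\le 2n/3.\end{cases}
$$

Fix $n$ and $d$, and let $k$ grow. An explicit rule attains any error above $R(n,d)$ with a constant number of bits per feature value. Any error below $R(n,d)$ needs an additional factor of $\log k$ in memory.

The second result gives the cost of high accuracy. For simple majority, large $n$ and error $\gamma$ bounded away from $1/2$, the optimal memory is $\Theta(n^2k\log k/\gamma)$ bits. This is the space occupied by the $O(nk/\gamma)$ raw examples that suffice for learning. In the worst case, separate summaries save only a constant factor over storing those examples.

Section 2 defines the model and the rule. Section 3 proves the bounds. Section 4 discusses earlier work, Section 5 applies the results to CFP, and Section 6 lists the remaining gaps.

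## 2 Factored Learners and the Histogram Rule

An example is a pair $(x,y)\in[k]^n\times\{+1,-1\}$, where $k\ge2$. A feature value may be read as the index of a sub-interval of $[0,1]$. Throughout, $n/2<d<n$, and

$$r=n-d,\qquad s=2d-n,\qquad\text{so that } n=2r+s.$$

**Definition.** A *vote table* $h$ consists of functions $h_j:[k]\to\{+1,-1\}$ for $1\le j\le n$. A distribution of examples is a *$d$-vote problem* if there is a vote table for which, with probability one, $h_j(x_j)=y$ for at least $d$ features $j$.

**Definition.** A *factored learner* receives $m$ independent examples and an independent random seed. For each feature $j$ it computes a summary $M_j$ from the seed and the ordered column $(x_{1j},y_1),\dots,(x_{mj},y_m)$. It predicts the class of a new instance $x$ from $x$, the seed and $M=(M_1,\dots,M_n)$.

The learner uses *$B$ bits* if, for every seed, the product of the numbers of possible values of the $M_j$ is at most $2^B$. Its *error* is the probability of a wrong prediction, over the sample, the seed and a new example.

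Let $B^*(n,k,d,\gamma)$ be the least memory of a factored learner with error at most $\gamma$ on every $d$-vote problem. The learner may choose $m$. Running time, working space and the seed are not charged.

The *histogram rule* is the following factored learner. For each feature it counts the occurrences of each pair of a value and a class. Let $q_j(a)$ be the fraction of positive examples among those with $x_j=a$, or $1/2$ if there are none. Put

$$t=\min\Big\{\frac12,\frac{s}{2r}\Big\},\qquad \Lambda=n+2ts-2rt^2 .$$

Then $\Lambda\ge n$, and substitution gives $R(n,d)=r/\Lambda$.

The rule assigns a cost $c_q(y,z)$ to a class $y$ and a vote $z$. For $1/2\le q<1$ and $\rho=q/(1-q)$, let

$$
\begin{aligned}
c_q(+,+)&=\max\{0,\,1+2t-\rho\},&\quad c_q(-,+)&=1-\rho\,c_q(+,+),\\
c_q(-,-)&=\min\{1+2t,\,\rho\},& c_q(+,-)&=1-c_q(-,-)/\rho .
\end{aligned}
$$

For $q=1$ take the limits as $\rho\to\infty$. For $q<1/2$ put $c_q(y,z)=c_{1-q}(-y,-z)$. Given an instance $x$, compute for each class $y$

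$$L_y(x)=\min\Big\{\sum_{j=1}^n c_{q_j(x_j)}(y,z_j)\ :\ z_j=y\text{ for at least }d\text{ features }j\Big\}.$$

The rule predicts $+$ with probability $L_-(x)/(L_+(x)+L_-(x))$. The denominator is shown to be positive in the next section. Each minimum is found by starting with all $z_j=y$ and changing the at most $r$ votes that save the most.

For example, take $n=3$ and $d=2$, and suppose that the three values of $x$ have $q=1,1,0$. Then $L_+=0+0+1=1$ and $L_-=2+1+0=3$, so the rule predicts $+$ with probability $3/4$.

## 3 Theoretical Evaluation of Factored Learning

We first analyze the histogram rule. We then prove an information inequality and derive both lower bounds from it. Entropy $H$, mutual information $I$ and relative entropy $D$ are measured in nats.

**Lemma 1.** For all $q\in[0,1]$ and all votes $z,z'$:

(a) $0\le c_q(y,z)\le2$ for both classes $y$;

(b) if $y=+$ with probability $q$, then $E\,c_q(y,z)=\Pr(y\ne z)$;

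(c) $c_q(+,z)+c_q(-,z')\ge1+2t-(2t+t^2)\big(\mathbf 1[z=-]+\mathbf 1[z'=+]\big)$.

**Proof.** By symmetry and continuity we may assume $1\le\rho<\infty$. Write $u=c_q(+,+)$ and $v=c_q(-,-)$. Since $t\le1/2$, the function $\rho(1+2t-\rho)$ is decreasing for $\rho\ge1$. Hence $\rho u\le2t\le1$. Also $v/\rho\le1$ and $v\le2$. This proves (a).

Part (b) consists of the identities $qu+(1-q)(1-\rho u)=1-q$ and $q(1-v/\rho)+(1-q)v=q$.

For (c) there are four cases.

- If $(z,z')=(+,-)$, the sum is $u+v=1+2t$.
- If $(z,z')=(+,+)$, it is $1-(\rho-1)u\ge1-t^2$, because $(\rho-1)(1+2t-\rho)\le t^2$.
- If $(z,z')=(-,-)$, it is $1+v(1-1/\rho)\ge1$.
- If $(z,z')=(-,+)$, it is $2-v/\rho-\rho u\ge1-2t$.

Each value is at least the stated bound. $\Box$

**Theorem 1.** On every $d$-vote problem, the histogram rule has error at most $R(n,d)+\sqrt{2k/m}$. Consequently, for $0<\tau\le1$,

$$B^*(n,k,d,R(n,d)+\tau)=O(nk\log(2/\tau)).$$

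**Proof.** Sum Lemma 1(c) over the features, using the vote vectors that attain $L_+(x)$ and $L_-(x)$. Each vector has at most $r$ wrong votes, so

$$L_+(x)+L_-(x)\ge n(1+2t)-2r(2t+t^2)=\Lambda .$$

The true votes are admissible in the definition of $L_y(x)$. Therefore the probability of a mistake on $(x,y)$ is at most

$$\frac{L_y(x)}{\Lambda}\le\frac1\Lambda\sum_j c_{q_j(x_j)}\big(y,h_j(x_j)\big).$$

Let $P_j$ be the distribution of $(x_j,y)$, and let $\hat P_j$ be its empirical version. By Lemma 1(b), the mean of the $j$th term under $\hat P_j$ is $\hat P_j(y\ne h_j(x_j))$. These means add up to at most $r$.

By Lemma 1(a), replacing $\hat P_j$ by $P_j$ changes the mean by at most $\|P_j-\hat P_j\|_1$. By the Cauchy–Schwarz inequality, $E\|P_j-\hat P_j\|_1\le\sqrt{2k/m}$. The error is thus at most $(r+n\sqrt{2k/m})/\Lambda$, which proves the first claim.

Take $m=\lceil2k/\tau^2\rceil$. Each histogram then has at most $\binom{m+2k}{2k}=2^{O(k\log(2/\tau))}$ possible values. $\Box$

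For the lower bounds we choose the vote table at random, in such a way that no single labeled column depends on it.

**Definition.** A *design* divides the values used by each feature into groups of two kinds.

- A *fixed group* is a single value with a prescribed vote.
- A *hidden group* $g$ has $K=\ell b$ values, arranged in $\ell$ blocks of size $b\ge2$. In each block, a uniformly random subset of $p_gb$ values votes $+$ and the others vote $-$. Here $0<p_g<1$, and all blocks are independent.

This defines a random table $h$. Unused values vote $+$.

The design also specifies a distribution of *patterns* $T=(y,(g_j,z_j)_{j\le n})$, independent of $h$. A pattern gives the class, and a group and a vote for each feature. An example is generated by drawing $T$ and then, independently for each $j$, drawing $x_j$ uniformly from the values in $g_j$ that vote $z_j$.

The design is *balanced* if $\Pr(z_j=+\mid y,g_j=g)=p_g$ for every feature $j$, class $y$ and hidden group $g$ that occur together.

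Let $T^{-j}$ be the pattern with only $z_j$ deleted. The *visibility* $\kappa\le1$ of a balanced design is the largest value of

$$\frac{\operatorname{Var}\big(E[z_j\mid T^{-j}]\ \big|\ y,g_j=g\big)}{\operatorname{Var}(z_j\mid y,g_j=g)}$$

over these $j$, $y$ and $g$.

In a balanced design, given $h$, $y$ and $g_j$, the value $x_j$ is uniform on its group. Hence each labeled column is independent of $h$.

We will bound the error averaged over $h$. Some seed does at least as well as a random seed for this average. We therefore fix the seed and treat the learner as deterministic in the lower bounds.

**Lemma 2.** Let $\pi$ be a distribution on $K\ge2$ points, and let $\pi^0$ be the uniform distribution. Then $\|\pi-\pi^0\|_2^2\le2D(\pi\|\pi^0)/\ln K$.

**Proof.** Put $\phi(v)=v\ln v-v+1$. For $0\le v\le K$, Taylor's formula gives

$$\phi(v)=(v-1)^2\int_0^1\frac{(1-u)\,du}{1+u(v-1)}\ge(v-1)^2\int_0^1\frac{(1-u)\,du}{1+u(K-1)} .$$

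Both $1-u$ and $1/(1+u(K-1))$ decrease in $u$. The last integral is therefore at least the product of their integrals, which is $\ln K/(2(K-1))$. Now use $D(\pi\|\pi^0)=K^{-1}\sum_a\phi(K\pi_a)$. $\Box$

**Lemma 3.** In a balanced design, the summaries of a deterministic factored learner with $B$ bits satisfy, for every $m$,

$$I(h;M)\le\frac{4\kappa B}{\log_2K}.$$

**Proof.** We reduce to one feature, and then to one example.

Let $V^j=(T_1^{-j},\dots,T_m^{-j})$ be the training patterns without the votes of feature $j$. The other features' tables $h_{-j}$, and their columns, can be generated from $V^j$ with independent randomness. Since the $h_j$ are independent,

$$I(h;M)\le\sum_jI(h_j;M,h_{-j})\le\sum_jI(h_j;M_j,V^j).\tag{1}$$

Fix $j$ and write $V=V^j=(V_1,\dots,V_m)$. Let $X_i=x_{ij}$, and let $C$ list the class and the group of feature $j$ in every training example.

Given $C$, the $X_i$ are independent, uniform on their groups, and jointly independent of $h_j$. In particular $I(M_j;h_j\mid C)=0$. Also, $V$ determines $C$ and is independent of $h_j$. Thus

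$$I(h_j;M_j,V)=I(h_j;M_j\mid V,C)\le I(M_j;h_j,V\mid C)=I(M_j;V\mid h_j,C).\tag{2}$$

Put $U_i=(M_j,X_{<i})$. Given $(h_j,C,X_{<i})$, the variables $V_{<i}$ are independent of $(M_j,V_i)$. The chain rule therefore gives

$$I(M_j;V\mid h_j,C)\le\sum_iI(U_i,V_{<i};V_i\mid h_j,C)=\sum_iI(U_i;V_i\mid h_j,C).\tag{3}$$

Condition on $C$. If example $i$ uses a fixed group, its term in (3) is zero. Otherwise let $p$ be the positive fraction of its hidden group. Let $Q_\pm$ be the distribution of $V_i$ when the deleted vote is $\pm$, and put $Q=pQ_++(1-p)Q_-$. For every $h_j$, the distribution of $V_i$ is $Q$. By Bayes' rule, the variance ratio in the definition of visibility equals

$$p(1-p)\sum_v\frac{(Q_+(v)-Q_-(v))^2}{Q(v)},\tag{4}$$

so (4) is at most $\kappa$.

Now also condition on $U_i$, and let $\pi$ be the resulting distribution of $X_i$. The table $h_j$ still has its original distribution and is independent of $X_i$. Given $h_j$ as well, $V_i$ has distribution $Q+\Delta(Q_+-Q_-)$, where

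$$\Delta=\sum_a(\pi_a-1/K)\,\mathbf 1[h_j(a)=+].$$

The indicators have mean $p$ and variance $p(1-p)$. Their covariance is $-p(1-p)/(b-1)$ within a block and zero between blocks. The largest eigenvalue of their covariance matrix is $p(1-p)b/(b-1)\le2p(1-p)$. Since $E\Delta=0$,

$$E\Delta^2\le2p(1-p)\|\pi-\pi^0\|_2^2 .$$

Relative entropy is at most the $\chi^2$-divergence. By (4) and Lemma 2,

$$E\,D\big(Q+\Delta(Q_+-Q_-)\,\big\|\,Q\big)\le2\kappa\|\pi-\pi^0\|_2^2\le\frac{4\kappa}{\ln K}D(\pi\|\pi^0).$$

Averaging over $C$ and $U_i$ gives $I(U_i;V_i\mid h_j,C)\le(4\kappa/\ln K)\,I(U_i;X_i\mid C)$. By the conditional independence of the $X_i$,

$$\sum_iI(U_i;X_i\mid C)=I(M_j;X_1,\dots,X_m\mid C)\le H(M_j).$$

Combine this with (1)–(3) and $\sum_jH(M_j)\le B\ln2$. $\Box$

**Theorem 2.** Let $k\ge17n$.

(a) Every factored learner with $B$ bits has, on some $d$-vote problem, error at least

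$$R(n,d)\left(1-15\sqrt{\frac{nB}{k\log_2k}}\right).$$

(b) If each summary depends only on the seed and the histogram of its labeled column, then, whatever the memory, the error on some $d$-vote problem is at least

$$R(n,d)\left(1-22n\sqrt{\frac{\ln(m+1)}{k}}\right).$$

**Proof.** We build a balanced design in which a fraction $2R(n,d)$ of the examples cannot be classified without knowledge of the hidden votes.

*The design.* Put $s_1=\min\{s,r\}$, so that $t=s_1/(2r)$. Let $b=4r+2s_1\le2n$ and $\ell=\lfloor(k-2)/(3b)\rfloor$. Since $k\ge17n\ge51$, we have $\ell\ge(k-2)/(6b)\ge k/(7b)$. Hence

$$\ell\ge\frac{k}{14n},\qquad K\ge\frac k7\ge\sqrt k.\tag{5}$$

Each feature has two fixed values, one for each vote, and three hidden groups $G_0,G_+,G_-$. Half of each block of $G_0$ votes $+$. In each block of $G_\sigma$, for $\sigma=\pm$, there are $4r$ votes for $\sigma$ and $2s_1$ votes against it. The ratio of minority to majority votes in $G_\sigma$ is thus $t$.

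Put

$$W_0=s-s_1,\qquad W_1=t(r+s_1/2),\qquad\beta=\frac r{r+W_0+W_1}.$$

Direct calculation gives $2(r+W_0+W_1)-\Lambda=(s-s_1)(1-2t)=0$. Therefore $\beta=2R(n,d)$.

Draw independent uniform signs $y$ and $\sigma$. Choose one of the following kinds of pattern, and assign its roles to the features by a uniformly random permutation.

| Kind | Probability | Roles |
|---|---|---|
| Hard | $\beta$ | $r$ in $G_+$ voting $+$; $r$ in $G_-$ voting $-$; $s_1$ in $G_\sigma$ voting $y$; $s-s_1$ in $G_0$ voting $y$ |
| Easy 0 | $\beta W_0/r$ | $d$ fixed values voting $y$; $r$ in $G_0$ voting $-y$ |
| Easy 1 | $\beta W_1/r$ | $d$ fixed values voting $y$; $r$ in $G_y$ voting $-y$ |

Every pattern has exactly $d$ correct votes. Given $y$, the expected numbers of features in each hidden role, divided by $\beta$, are as follows.

| Group | Voting $y$ | Voting $-y$ |
|---|---|---|
| $G_y$ | $r+s_1/2$ | $t(r+s_1/2)$ |
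| $G_{-y}$ | $s_1/2=tr$ | $r$ |
| $G_0$ | $s-s_1$ | $s-s_1$ |

These ratios agree with those in the blocks. Since the features are exchangeable, the design is balanced.

*The error.* Fix a hard pattern for the test example. Averaged over $h$, the instance $x$ is uniform on the product of the groups in this pattern.

We can generate $x$ by choosing independent uniform block indices $A=(A_1,\dots,A_n)$, and then choosing a value with the required vote in each selected block. Let $h_A$ be the restriction of $h$ to these blocks.

For each fixed $a$, the $\ell$ cyclic shifts $a+i(1,\dots,1)$ modulo $\ell$ select disjoint sets of blocks. The corresponding restrictions of $h$ are independent, so their mutual informations with $M$ add up to at most $I(h;M)$. It follows that

$$I(M;x)\le I(M;h_A\mid A)\le I(h;M)/\ell .$$

By Pinsker's inequality, the distribution of $(M,x)$ is within total variation distance $\sqrt{I(h;M)/(2\ell)}$ of the product of its marginals.

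Pair the two hard patterns that have the same $\sigma$ and the same permutation but opposite classes. They use the same groups, so they have the same product distribution. Under that distribution their error probabilities add up to one. The average error is therefore at least

$$\beta\left(\frac12-\sqrt{\frac{I(h;M)}{2\ell}}\right)=R(n,d)\left(1-\sqrt{\frac{2I(h;M)}\ell}\right).\tag{6}$$

For (a), Lemma 3 and (5) give $2I(h;M)/\ell\le224\,nB/(k\log_2k)$.

For (b), let $F_j$ count the occurrences of the 16 possible triples $(y,g_j,z_j)$ in the training patterns. Given all these patterns, the joint distribution of $h_j$ and $M_j$ depends only on $F_j$. Since $M_j$ alone is independent of $h_j$, inequality (1) gives

$$I(h;M)\le\sum_jI(h_j;M_j,F_j)\le\sum_jH(F_j)\le16n\ln(m+1).$$

Hence $2I(h;M)/\ell\le448\,n^2\ln(m+1)/k$. Both claims now follow from (6). $\Box$

The next design has small visibility: the rest of an example says very little about any one vote.

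**Theorem 3.** For every $0<\gamma_0<1/2$ there is a constant $c_0>0$ with the following property. If $s\le c_0n$, $k\ge2$ and $0<\gamma\le\gamma_0$, then

$$B^*(n,k,d,\gamma)\ge c_0\,\min\{n,(n/s)^2\}^2\ \frac{k\log_2k}{\gamma}.$$

**Proof.** Put $\delta=(1/2-\gamma_0)/3$ and $\alpha=(1-\delta)\gamma/\gamma_0$. Let $N$ be the largest even integer not exceeding $(\delta/16)^2\min\{n,(n/s)^2\}$. For $z\in\{\pm1\}^N$ write $\xi(z)=N^{-1/2}\sum_jz_j$, and let $E_0$ and $\Pr_0$ refer to uniform $z$.

Since $1\le s\le c_0n$, a small $c_0$ makes $N$ large. Using the central limit theorem, we may therefore assume

$$N\ge3\delta^{-12},\qquad{\Pr}_0(\xi\ge2\delta)\ge1/2-\delta.\tag{7}$$

*The design.* There are $N$ hidden features. Each has one hidden group, consisting of $\ell=\lfloor k/2\rfloor$ blocks of two values with opposite votes. Each hidden feature appears in $J=\lfloor n/(4N)\rfloor\ge n/(8N)$ identical copies. When applying Lemma 3, we regard the copies as one feature and their summaries as one summary. The other $n-NJ$ features are *public* and have two fixed values, one for each vote.

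Let $w(u)$ be $0$ for $u\le\delta$, be $1$ for $u\ge2\delta$, and be linear in between. Put $\psi=w^2$ and

$$\mu=\frac2\delta E_0[\psi(\xi)z_1]=\frac{2E_0[\psi(\xi)\xi]}{\delta\sqrt N}.$$

Since $0\le2E_0[\psi(\xi)\xi]\le E_0|\xi|\le1$, we have $0\le\mu\le1/(\delta\sqrt N)\le1$.

Draw $y$ uniformly. Given $y$, draw the kind of pattern and the hidden votes $z$ as follows.

- *Hard.* The pair (hard, $z$) has probability $2\alpha\,\psi(y\xi(z))\,2^{-N}$. The public votes form one prescribed vector, split as evenly as possible.
- *Compensating.* This kind has probability $\delta\alpha$. The $z_j$ are independent with mean $-y\mu$, and all public features vote $y$.
- *Blank.* This kind has the remaining probability. The vector $z$ is uniform, and all public features vote $y$.

The hard patterns have total probability at most $\alpha$, and $(1+\delta)\alpha\le1$. Thus this is a distribution.

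In a hard pattern, the correct votes outnumber the wrong ones by at least

$$J\delta\sqrt N-1\ge\frac{n\delta}{8\sqrt N}-1\ge2s-1\ge s.$$

In the other patterns they do so by at least $n-2NJ\ge n/2\ge s$, taking $c_0\le1/2$. Every table therefore gives a $d$-vote problem. The choice of $\mu$ makes $E[z_j\mid y]=0$, so the design is balanced.

*The visibility.* Revealing the kind of the pattern can only increase the visibility. Fix $j$ and $y$. Given the other hidden votes, let $w_\pm$ be the value of $w(y\xi)$ when $z_j=\pm$. Then $|w_+-w_-|\le2/(\delta\sqrt N)$.

The conditional mean of $z_j$ is $(w_+^2-w_-^2)/(w_+^2+w_-^2)$ in a hard pattern, $-y\mu$ in a compensating pattern, and zero in a blank one. Reading $0/0$ as zero, the variance ratio is at most

$$\alpha E_0\frac{(w_+^2-w_-^2)^2}{w_+^2+w_-^2}+\delta\alpha\mu^2\le2\alpha E_0(w_+-w_-)^2+\frac\alpha{\delta N}.$$

Consequently

$$\kappa\le\frac{9\alpha}{\delta^2N}.\tag{8}$$

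*Small error requires information.* Suppose that the learner has average error at most $\gamma$. Let $f_M(x)$ be its prediction when the hidden values are $x\in[2\ell]^N$ and the public votes form the prescribed vector. From now on, take $x$ uniform and independent of $(h,M)$. Write $\xi_h=N^{-1/2}\sum_jh_j(x_j)$.

Put $\varphi(u)=\psi(u)-\psi(-u)$. This function is odd, is bounded by one in absolute value, and has Lipschitz constant $2/\delta$. Let $\Gamma=E[f_M(x)\varphi(\xi_h)]$. Counting only mistakes on hard examples, and using (7),

$$\gamma\ge\alpha E\,\psi(-f_M(x)\xi_h)=\alpha\Big(E_0\psi(\xi)-\frac\Gamma2\Big)\ge\alpha\Big(\frac12-\delta-\frac\Gamma2\Big).$$

Since $\gamma/\alpha=(1/2-3\delta)/(1-\delta)\le1/2-2\delta$, we obtain $\Gamma\ge2\delta$.

Draw a second table $h'$ from the conditional distribution of $h$ given $M$, independently of $h$ and $x$ given $M$. By the Cauchy–Schwarz inequality,

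$$4\delta^2\le E\Big[E[\varphi(\xi_h)\mid M,x]^2\Big]=E[\varphi(\xi_h)\varphi(\xi_{h'})].\tag{9}$$

Condition on $h$, $h'$ and the blocks containing the $x_j$. The signs $\sigma_j=h_j(x_j)h'_j(x_j)$ are then fixed, while the $z_j=h_j(x_j)$ are independent and uniform. We have $\xi_{h'}=N^{-1/2}\sum_j\sigma_jz_j$. Let $\bar\sigma$ be the average of the $\sigma_j$.

If $\bar\sigma=0$, exchange the $z_j$ having $\sigma_j=+$ with those having $\sigma_j=-$. This preserves $\xi_h$ and negates $\xi_{h'}$, so the conditional expectation of $\varphi(\xi_h)\varphi(\xi_{h'})$ is zero.

In general, changing $N|\bar\sigma|/2$ of the signs $\sigma_j$ makes their average zero, because $N$ is even. The resulting change in $\xi_{h'}$ has second moment $2|\bar\sigma|$. The right side of (9) is therefore at most $(2/\delta)\sqrt{2E|\bar\sigma|}$. Hence $E|\bar\sigma|\ge2\delta^6$.

Identify a table with the vector of its $N\ell$ block orientations, and put $\theta=\langle h,h'\rangle/(N\ell)$. Given only $h$ and $h'$, the $\sigma_j$ are independent. Their average has mean $\theta$ and variance at most $1/N$. By (7),

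$$E|\theta|\ge2\delta^6-N^{-1/2}\ge\delta^6 .$$

For independent uniform tables, the mean of $e^{\lambda|\theta|}$ is at most $2e^{\lambda^2/(2N\ell)}$. Apply the variational inequality $D(P\|Q)\ge E_Pg-\ln E_Qe^g$ with $g=\lambda|\theta|$ and $\lambda=N\ell\delta^6$. This gives

$$I(h;M)\ge I(h;h')\ge\frac{N\ell\delta^{12}}2-\ln2\ge\frac{N\ell\delta^{12}}4 .$$

Comparing with Lemma 3 and (8),

$$B\ge\frac{\delta^{14}N^2\,\ell\log_2(2\ell)}{144\,\alpha}.$$

Finally, $\ell\ge k/3$, $\ 2\ell\ge\sqrt k$, $\ \alpha\le\gamma/\gamma_0$ and $N\ge\frac12(\delta/16)^2\min\{n,(n/s)^2\}$. The theorem follows after decreasing $c_0$ if necessary. $\Box$

The corresponding upper bound uses only standard sampling arguments.

**Theorem 4.** For $0<\gamma<1/2$,

$$B^*(n,k,d,\gamma)=O\Big(\min\{n,(n/s)^2\ln(4/\gamma)\}^2\ \frac{k\log k}\gamma\Big).$$

**Proof.** Let $N=\min\{n,\lceil2(n/s)^2\ln(4/\gamma)\rceil\}$. If $N=n$, select all features. Otherwise use the seed to select $N$ features uniformly with replacement.

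Let $\mathcal F$ be the set of majority votes on the selected features, with ties resolved as $+$. Then $|\mathcal F|\le2^{Nk}$. The member $f^*$ given by the true table has expected error at most $\gamma/4$. Its error is zero if $N=n$, and the bound follows from Hoeffding's inequality otherwise.

Store the selected labeled columns of $m=\lceil3Nk/\gamma\rceil$ examples, in order. This takes at most $Nm\log_2(2k)$ bits. Predict with a member $\hat f\in\mathcal F$ that minimizes the number $e(f)$ of training mistakes.

For a fixed selection and each $f\in\mathcal F$, the binomial distribution gives $E\exp(m\operatorname{err}(f)/2-e(f))\le1$. Summing over $f$ and applying Jensen's inequality yields

$$E[m\operatorname{err}(\hat f)/2-e(\hat f)]\le\ln|\mathcal F|.$$

Since $e(\hat f)\le e(f^*)$, the overall error is at most $2E\operatorname{err}(f^*)+2Nk\ln2/m\le\gamma$. $\Box$

**Corollary 1.** Fix $n$, $d$ and $0<\gamma<1/2$, and let $k\to\infty$. Then $B^*=O(k)$ if $\gamma>R(n,d)$, and $B^*=\Theta(k\log k)$ if $\gamma<R(n,d)$.

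**Proof.** Combine Theorems 1, 2(a) and 4. $\Box$

**Corollary 2.** Fix $0<\gamma_0<1/2$, and let $n$ be sufficiently large. If $2d-n\le\sqrt n$, and in particular if $d=\lceil(n+1)/2\rceil$, then for all $k\ge2$ and $0<\gamma\le\gamma_0$,

$$B^*(n,k,d,\gamma)=\Theta\Big(\frac{n^2k\log k}\gamma\Big).$$

The constants depend only on $\gamma_0$.

**Proof.** For large $n$ we have $s\le\sqrt n\le c_0n$, and the minima in Theorems 3 and 4 both equal $n$. $\Box$

The cost comes from training the features separately. Suppose that, after each example, every feature is told whether the combined prediction was wrong. The features can then run the perceptron algorithm with one integer counter per value. In this encoding an instance has squared norm $n$, the table has squared norm $nk$, and their inner product times the label is at least one. Novikoff's bound [9] limits the number of mistakes to the product $n^2k$. The counters therefore occupy $O(nk\log(nk))$ bits, and stopping at a uniformly random time among $m$ examples gives error at most $n^2k/m$.

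## 4 Related Work

This section identifies the closest results and the sources of the techniques used above.

**Feature Projections:** The representation and the agreement parameter $d$ come from [12]. Voting Feature Intervals [5] and naive Bayes also keep separate statistics for each feature. Their usual forms on $k$-valued features depend only on labeled histograms, so Theorem 2(b) covers them even with exact counts. Eban, Mezuman and Globerson [6] study minimax classification over distributions with prescribed low-order marginals. Our problem includes the promise of a correct majority vote, and $R(n,d)$ measures exactly what that promise is worth.

**Partially Observed Examples:** In the restricted focus of attention model of Ben-David and Dichterman [2], only a few features of each example are revealed. Birkendorf et al. [3] give an information-theoretic characterization of learnability in that model. Dagan and Feldman [4] construct large-margin problems with nearly matching moments and conflicting labels. Kou, Wang and Meka [8] use moment matching to obtain tight exponents for learning from examples with randomly erased coordinates.

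It was thus known that marginals can fail to determine a classifier, and balancing ambiguous examples with easy ones has precedents in [4, 8]. Those bounds do not apply to factored learners, which summarize every feature of the same ordered examples and can reach any positive error. To our knowledge, the exact value $R(n,d)$, the rule attaining it and the memory threshold at that value are new.

**Inference from Separated Columns:** Lemma 3 follows the method of Ahlswede and Csiszár [1] for testing under communication constraints. Hadar, Liu, Polyanskiy and Shayevitz [7] determine the communication needed to estimate a correlation from unlimited samples.

The closest work in technique is that of Rahmani, Yassaee and Aref [11]. They introduce a strong data processing inequality averaged over a hidden state, and prove that it extends from one example to many. The reduction in (3) is an instance of this principle. They use it to bound the communication for covariance estimation, with upper bounds matching up to logarithmic factors.

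Here the averaging is over a vote table, which produces the factor $\log k$. Hiding independent signs in pairs of values is a device familiar from Paninski [10]. A covariance matrix has quadratically many entries, whereas our table has only $nk$ bits and the learner need not recover it. Corollary 2 is nevertheless quadratic in $n$, and it has no logarithmic gap.

## 5 Consequences for the CFP

Fix the generalization limits and the weight adjustment rate of CFP before training, and place the $k$ feature values at the midpoints of the sub-intervals. After training, each feature gives one of three answers at each value: positive, negative or no prediction. Its weight is determined by the number of training examples on which it was correct. CFP therefore makes the same predictions as a factored learner with

$$B\le n\big(2k+\log_2(m+1)\big).$$

We count an undecided instance as a mistake.

By Theorem 2(a), for fixed $n$ and $d$, the worst-case error of CFP is at least $R(n,d)-o(1)$ as $k\to\infty$, provided that $\log m=o(k\log k)$. This includes the sample size proposed in [12]. It even includes $m=k^{n+1}$, at which a new instance has already occurred in training with probability at least $1-1/k$. For simple majority, Theorem 3 shows that the worst-case error is at least $1/2-o(1)$ as $n\to\infty$, provided that $\log m=o(nk\log k)$.

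Table 1 compares the threshold with $r/n$. The latter is the limiting error guaranteed by choosing a random feature and predicting the more frequent class at its value.

Table 1: The error threshold for small numbers of features

| $n$ | $d$ | Random feature | $R(n,d)$ |
|---|---|---|---|
| 3 | 2 | 1/3 | 2/7 |
| 4 | 3 | 1/4 | 2/11 |
| 5 | 4 | 1/5 | 2/15 |
| 5 | 3 | 2/5 | 8/21 |
| 7 | 4 | 3/7 | 18/43 |

The learning theorem of [12] does not define its concept class formally. Our results show that it cannot cover all concepts on which a majority of the features vote correctly. They do not contradict a narrower reading in which the remaining features may abstain but never vote wrongly.

## 6 Conclusion

We have determined two limits of learning two-class majority votes from separate feature summaries. For fixed $n$ and $d$, with memory proportional to the growing number of feature values, the limit on worst-case error is exactly $R(n,d)$. For simple majority on many features and error bounded away from $1/2$, no choice of summaries improves on stored examples by more than a constant factor.

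Three questions remain open. Corollary 1 does not treat $\gamma=R(n,d)$ itself. For $\sqrt n<2d-n\le c_0n$, Theorems 3 and 4 can differ by a factor of order $\log^2(1/\gamma)$. With more than two classes the lower bounds still hold, but the exact threshold has not been determined.
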